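\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\rs}{\rho^{*}}

\title{A Wasserstein-Type Gradient Flow with a Universal Mixing Time:\\
Nash Inequalities and Dual Gradient Dominance}
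\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fisher-Rao gradient flow of the Kullback--Leibler (KL) divergence converges at an exponential rate that does not depend on the target. Its mixing time still depends on the initial density, and is infinite if that density misses part of the target. We show that a transport geometry can remove both dependences. We construct an explicit Wasserstein-type metric on densities over a convex domain in $\R^d$, which depends on the current density and not on the target. Its KL gradient flow is a preconditioned Langevin equation without birth or death, and satisfies
\[
\|\rs/\rho_t-1\|_{L^\infty}\le e^{-(t-270d)},\qquad t\ge 270d,
\]
for every positive continuous target $\rs$ with a finite fourth moment. The bound holds for all weak solutions that obey the natural entropy inequalities and dominate a multiple of $\rs$ at positive times. We construct such solutions globally, from any initial density of finite KL divergence on a bounded domain, and under an integrability condition in general. Bounded, compactly supported initial densities are always allowed. On a bounded domain the mean diffusivity is at most twice the squared diameter. The proof rests on a superlinear dual gradient dominance inequality, derived from a Nash inequality that holds for all densities with the same constants. At this diffusivity, no inequality of that type can give a time of smaller order than $d$. The results concern the mean-field equation, and we do not prove uniqueness.
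\end{abstract}

\tableofcontents

\section{Introduction}
Let $\rs\propto e^{-V}$ be a probability density, known up to normalization, from which one wants to sample. A common approach is to evolve a density $\rho_t$ by a gradient flow of $\KL[\rho\Vert\rs]=\int\rho\log(\rho/\rs)$. The Wasserstein metric gives the Fokker--Planck equation of the Langevin dynamics \cite{JKO}. Its speed is governed by the Poincar\'e and log-Sobolev constants of $\rs$, which deteriorate exponentially in the height of the barriers of $V$. This has motivated a search for metrics in which the convergence does not depend on the problem.

We ask for the strongest form of this property. Is there a metric, chosen without knowledge of the target, whose KL gradient flow reaches a given accuracy by one and the same time, for all targets and all initial densities? We show that there is, and that it can be chosen of Wasserstein type.

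\subsection{Fisher-Rao gradient flows: Uniform rates and the initial density}
Throughout the paper we write
\[
u=\frac{\rs}{\rho},\qquad \psi=\log\frac{\rho}{\rs}=-\log u,\qquad
\chi^2[\rs\Vert\rho]=\int(u-1)^2\rho\dd\theta .
\]
The Fisher-Rao gradient flow of the KL divergence is $\partial_t\rho=-\rho(\psi-\E_\rho[\psi])$. Carrillo, Chen, Huang, Huang and Wei \cite{CCHHW} showed that it violates the gradient dominance condition, but satisfies a \emph{dual} one, in which the dissipation of a second divergence is bounded from below. Taking the reverse $\chi^2$ divergence as the dual, they obtain for well-posed flows
\begin{equation}\label{eq:FR}
\KL[\rho_t\Vert\rs]+\chi^2[\rs\Vert\rho_t]\le e^{-\alpha t}\bigl(\KL[\rho_0\Vert\rs]+\chi^2[\rs\Vert\rho_0]\bigr),
\end{equation}
with a universal $\alpha>0$. They point out that no such dual inequality was known in the Wasserstein setting, and that common initializations make the right-hand side infinite.

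The dependence on $\rho_0$ in \eqref{eq:FR} cannot be removed. If $\rho_0\propto\rs(\mathbf 1_E+e^{-M}\mathbf 1_{E^c})$, the solution is $\rho_t\propto\rs(\mathbf 1_E+e^{-Me^{-t}}\mathbf 1_{E^c})$. When $M$ is large, it stays concentrated on $E$ for a time of order $\log M$, and when $M=\infty$ it never leaves $E$. Thus the rate is uniform, but the mixing time is unbounded for every single target.

\subsection{Wasserstein gradient flows with a mobility}
Let $\Omega\subset\R^d$ be open and convex; the case $\Omega=\R^d$ is included. A \emph{mobility} assigns to a density $\rho$ a field $W_\rho\in L^1(\Omega)$ of positive semidefinite matrices. It may not depend on $\rs$. It defines a metric tensor by $M(\rho)^{-1}\varphi=-\nabla\cdot(W_\rho\nabla\varphi)$, and the Wasserstein metric is the case $W_\rho=\rho I$. The gradient flow of the KL divergence is
\begin{equation}\label{eq:flow}
\partial_t\rho_t=\nabla\cdot\Bigl(W_{\rho_t}\nabla\log\frac{\rho_t}{\rs}\Bigr),
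\end{equation}
with no flux through $\partial\Omega$. Writing $A_\rho=W_\rho/\rho$, this is formally the Fokker--Planck equation of
\begin{equation}\label{eq:sde}
\mathrm dX_t=\bigl(-A_{\rho_t}\nabla V+\nabla\cdot A_{\rho_t}\bigr)(X_t)\dd t+\sqrt{2A_{\rho_t}(X_t)}\dd B_t,\qquad \rho_t=\mathrm{Law}(X_t).
\end{equation}
The target enters only through $\nabla V$ at the current position. Multiplying $W$ by a constant speeds up time, so a time bound is meaningful only together with a bound on the \emph{mean diffusivity}
\[
\int\tr W_\rho\dd\theta=\E_\rho[\tr A_\rho].
\]
This is the normalization used in \cite{CTZ}. For the covariance-preconditioned Langevin dynamics \cite{GHLS} it equals $\tr\mathrm{Cov}(\rho)$.

\subsection{Main results}
We construct one explicit mobility, the \emph{nearest-neighbor mobility}. It places conductance along the segments that join a sample of $\rho$ to its nearest neighbor among $N$ further samples, for a geometric sequence of values of $N$.

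Our first result is a dual gradient dominance inequality in this geometry. Unlike \eqref{eq:FR}, it is superlinear. The precise statements are Proposition~\ref{prop:cost} and Theorem~\ref{thm:dual}.

\begin{theorem}[informal]
For every density $\rho$ with a finite fourth moment and mean $m$, the nearest-neighbor mobility has mean diffusivity at most $2(\E_\rho|\theta-m|^4)^{1/2}$. For every target, the dissipation of $\chi^2=\chi^2[\rs\Vert\rho]$ under \eqref{eq:flow} satisfies
\[
-\frac{\mathrm d}{\mathrm dt}\chi^2\ \ge\ \max\Bigl\{2\chi^2,\ \tfrac17\,(\chi^2)^{1+\frac1{18d}}\Bigr\}
\]
whenever $\rs/\rho$ is weakly differentiable and $\chi^2$ is finite.
\end{theorem}

The superlinear term makes the flow forget its initial density in bounded time. Our main result gives this in the supremum norm, and constructs the flow. The precise statements are Theorems~\ref{thm:mixing} and~\ref{thm:existence}.

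\begin{theorem}[informal]
Let $\rs$ be a positive continuous density on $\Omega$ with a finite fourth moment, and use the nearest-neighbor mobility. Every solution of \eqref{eq:flow}, in the sense of Definition~\ref{def:sol}, satisfies
\[
\Bigl\|\frac{\rs}{\rho_t}-1\Bigr\|_{L^\infty}\le\epsilon\qquad\text{for all } t\ge270d+\log\frac1\epsilon,\quad 0<\epsilon\le1.
\]
A global solution exists if $\Omega$ is bounded and $\KL[\rho_0\Vert\rs]<\infty$. On any $\Omega$, it exists under the integrability Condition~\ref{cond:data}, which covers all bounded $\rho_0$ with compact support in $\Omega$. Every solution is the law of a diffusion process with continuous paths.
\end{theorem}

No smoothness, convexity or isoperimetry of $V$ is assumed, and $\rho_0$ may be supported in an arbitrarily small ball inside one well.

Our third result shows that neither the nonlocal form of the mobility nor the order $d$ can be avoided by a better inequality. The precise statement is Theorem~\ref{thm:limits}.

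\begin{theorem}[informal]
Let $\Omega$ be the unit ball. If a mobility has mean diffusivity at most $B$, no differential inequality for $\chi^2[\rs\Vert\rho_t]$, valid for all pairs $(\rho,\rs)$, gives a uniform time smaller than $(d\log2-1)/(720B)$. If $d\ge2$, a mobility that depends continuously on the position, on finitely many derivatives of $\rho$ and on finitely many moments does not even satisfy the linear dual inequality.
\end{theorem}

This last theorem is about functional inequalities. We do not prove a lower bound of order $d$ for the mixing time of the flows themselves.

\subsection{Related works}
\subsubsection{Fisher-Rao and Wasserstein-Fisher-Rao flows}
The closest work is \cite{CCHHW}, from which we take the dual viewpoint and the choice of the reverse $\chi^2$ divergence. Barrier-independent rates for birth-death Langevin dynamics were proved in \cite{LLN,LSW} under a lower bound on $\rho/\rs$, and additive rates for strongly log-concave targets in \cite{CP}. All these bounds depend on the initial density.

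Bounds that are uniform in both $\rs$ and $\rho_0$ are known when the dynamics has global access to the target. The Fisher-Rao flow of the \emph{reverse} KL divergence is $\partial_t\rho=\rs-\rho$, which injects exact samples. The method of Chewi et al.\ \cite{LAWGD} achieves $\KL[\rho_t\Vert\rs]\le2e^{-t}$ for $t\ge1$, with a kernel that inverts the Langevin generator of $\rs$. To our knowledge, no such bound was known for a KL gradient flow in a metric that does not depend on the target.

\subsubsection{Preconditioned Langevin dynamics}
Transport metrics with local nonlinear mobilities were introduced in \cite{DNS}, and covariance-modulated ones were studied in \cite{GHLS,BEHMS}. For covariance preconditioning, the recent bounds of Tan and Chen \cite{TC} involve the normalized Poincar\'e or log-Sobolev constant of $\rs$ and a warmup time that grows with $\KL[\rho_0\Vert\rs]$.

Other works build the diffusion coefficient from the target. Cui, Tong and Zahm \cite{CTZ} show that Fathi's moment-map Stein kernel of $\rs$ \cite{Fathi} gives the optimal Poincar\'e constant $1$. Computing this kernel requires solving a Monge--Amp\`ere equation for $\rs$. Barrier-reducing diffusions on the torus are studied in \cite{LPRSS,ERY}. In these works the convergence bounds again depend on $\rho_0$.

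\subsubsection{Techniques}
Spreading a pair interaction along segments goes back to Irving and Kirkwood \cite{IK}. In one dimension it is related to the zero-bias transform \cite{GR}. Inequality \eqref{eq:superP} below is a super-Poincar\'e inequality in the sense of Wang \cite{Wang}, and its proof follows the use of local averages and paths in \cite{DSC}. The covering argument for nearest neighbors is standard \cite{GKKW}. The iterations in Section~\ref{sec:mixing} are those of Nash \cite{Nash} and De Giorgi \cite{DG}. What is new is a single mobility that gives every density the same Nash inequality, and the use of this inequality for the \emph{current} density in place of the target.

\subsection{Organization of this paper}
Section~\ref{sec:mobility} defines the mobility, and Section~\ref{sec:ineq} proves the functional inequalities. Section~\ref{sec:mixing} derives the mixing time. Section~\ref{sec:existence} constructs solutions, with two lemmas deferred to Appendix~\ref{app}. Section~\ref{sec:limits} contains the negative results, and Section~\ref{sec:conclusion} lists open questions.

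\section{Gradient Flows with a Nearest-Neighbor Mobility}\label{sec:mobility}
Let $\PP_4$ be the set of probability densities on $\Omega$ with a finite fourth moment, extended by zero to $\R^d$. Let $L^1_w=L^1(\Omega;w\dd\theta)$ with $w=1+|\theta|^4$. For $\rho\in\PP_4$ with mean $m$, set
\[
\sigma(\rho)=\Bigl(\int|\theta-m|^4\rho\dd\theta\Bigr)^{1/4}\le\operatorname{diam}\Omega .
\]
The target $\rs\in\PP_4$ is always assumed positive and continuous on $\Omega$. Given a mobility, we write
\[
\DD_\rho(h,\varphi)=\int\nabla h\cdot W_\rho\nabla\varphi\dd\theta,\qquad \DD_\rho(h)=\DD_\rho(h,h).
\]

\subsection{Evolution of the likelihood ratio}
The following formal computation guides the construction. Equation \eqref{eq:flow} is a continuity equation with velocity $v=-A_\rho\nabla\psi$. Since $\rho u=\rs$ is constant in time and $\rho uv=W_\rho\nabla u$, we have
\[
\rho\,(\partial_tu+v\cdot\nabla u)=\partial_t(\rho u)+\nabla\cdot(\rho uv)=\nabla\cdot(W_\rho\nabla u).
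\]
Along trajectories, $u$ therefore solves a linear heat equation whose reference measure is $\rho_t$. The same structure underlies the trajectorial entropy dissipation of \cite{FJ}. For convex $g$ it gives
\begin{equation}\label{eq:formal}
\frac{\mathrm d}{\mathrm dt}\int g(u)\rho\dd\theta=-\int g''(u)\,\nabla u\cdot W_\rho\nabla u\dd\theta,
\qquad\text{so}\qquad
\frac{\mathrm d}{\mathrm dt}\chi^2[\rs\Vert\rho]=-2\DD_\rho(u).
\end{equation}
The functional inequalities that control $u$ are those of the pair $(\rho,W_\rho)$, which does not involve the target. We are thus free to design $W_\rho$ so that they hold for every $\rho$.

\subsection{Mobilities built from segments}
Let $\Gamma\ge0$ be a function on $\Omega\times\Omega$, extended by zero, with $\iint|x-y|^2\Gamma<\infty$. Define
\[
W[\Gamma](\theta)=\frac12\int_0^1\!\!\int_{\R^d}z\otimes z\ \Gamma\bigl(\theta+sz,\ \theta-(1-s)z\bigr)\dd z\dd s .
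\]

\begin{lemma}\label{lem:segment}
The field $W[\Gamma]$ is positive semidefinite, vanishes outside $\Omega$, and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\int\tr W[\Gamma]=\frac12\iint|x-y|^2\Gamma$, and $\|W[\Gamma]-W[\Gamma']\|_{L^1}\le\frac12\iint|x-y|^2|\Gamma-\Gamma'|$.
\item For $h\in W^{1,1}_\loc(\Omega)$, we have $\int\nabla h\cdot W[\Gamma]\nabla h\ge\frac12\iint(h(x)-h(y))^2\,\Gamma$.
\item Suppose that $\iint|x-y|\Gamma<\infty$. Then $\int W[\Gamma]\nabla\varphi=\int\beta\varphi$ for all $\varphi\in C^1_c(\R^d)$, where
\[
\beta(x)=\frac12\int(x-y)\bigl(\Gamma(x,y)+\Gamma(y,x)\bigr)\dd y .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $s$, the substitution $x=\theta+sz$, $y=\theta-(1-s)z$ has unit Jacobian. Its inverse is $z=x-y$, $\theta=\theta_s:=(1-s)x+sy$, and $\theta_s\in\Omega$ by convexity. Hence, for a bounded or positive semidefinite matrix field $F$,
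\begin{equation}\label{eq:test}
\int F:W[\Gamma]\dd\theta=\frac12\iint\Gamma(x,y)\int_0^1(x-y)\cdot F(\theta_s)(x-y)\dd s\dd x\dd y .
\end{equation}
The same substitution gives (i).

For $h\in W^{1,1}_\loc(\Omega)$ and almost every $(x,y)$, we have
\[
h(x)-h(y)=\int_0^1\nabla h(\theta_s)\cdot(x-y)\dd s .
\]
This follows by mollification, since both sides are continuous from $W^{1,1}_\loc(\Omega)$ to $L^1_\loc(\Omega\times\Omega)$. Now (ii) follows from \eqref{eq:test} with $F=\nabla h\otimes\nabla h$ and the Cauchy--Schwarz inequality in $s$. Similarly, $\int W[\Gamma]\nabla\varphi=\frac12\iint(x-y)(\varphi(x)-\varphi(y))\Gamma$, which is (iii).
\end{proof}

\subsection{The nearest-neighbor mobility}
Let $X_0,X_1,\dots,X_N$ be independent with density $\rho$, and let $Y$ be the point among $X_1,\dots,X_N$ that is closest to $X_0$. The density of $(X_0,Y)$ is
\begin{equation}\label{eq:PN}
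P^N_\rho(x,y)=N\rho(x)\rho(y)\Bigl(\int_{|z-x|>|y-x|}\rho(z)\dd z\Bigr)^{N-1}.
\end{equation}
Its first marginal is $\rho$, and $P^N_\rho\le N\rho\otimes\rho$. We fix the parameters
\begin{equation}\label{eq:param}
n=18d,\qquad N_j=2^{9dj},\qquad a_j=\tfrac12N_j^{1/n}=2^{j/2-1}\qquad(j\ge1).
\end{equation}

\begin{definition}
The nearest-neighbor mobility is $W_\rho=W[\Gamma_\rho]$ for $\rho\in\PP_4$, where
\[
\Gamma_\rho=\rho\otimes\rho+\sum_{j\ge1}a_jP_\rho^{N_j}.
\]
\end{definition}

We use this mobility from here to the end of Section~\ref{sec:existence}, and in Appendix~\ref{app}. The weights $a_j$ grow, but the segments shrink faster, however $\rho$ is arranged.

\begin{proposition}\label{prop:cost}
For every $\rho\in\PP_4$ and $j\ge1$,
\begin{equation}\label{eq:nn}
\iint|x-y|^2P_\rho^{N_j}\le7\cdot4^{-j}\sigma(\rho)^2 .
\end{equation}
Consequently $\int\tr W_\rho\le2\sigma(\rho)^2$, and $\iint|x-y|\Gamma_\rho\le C\sigma(\rho)$ with a universal constant $C$.
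\end{proposition}

\begin{proof}
By translation and scaling, assume that $m=0$ and $\sigma(\rho)=1$. Let $\delta=2^{-j}$, $N=N_j$ and $R=|X_0-Y|$. The ball of radius $1/\delta$ can be partitioned into at most $(1+4/\delta^2)^d\le20^{jd}$ sets of diameter at most $\delta$. Let $p_i$ be their masses.

If $R>\delta$, then either $|X_0|>1/\delta$, or $X_0$ lies in a set that contains none of $X_1,\dots,X_N$. Since $p(1-p)^N\le1/N$,
\[
\mathbb P(R>\delta)\le\delta^4+\sum_ip_i(1-p_i)^N\le16^{-j}+(20/512)^{jd}\le2\cdot16^{-j}.
\]
Also $\E R^4\le\E|X_0-X_1|^4\le16$. Therefore
\[
\E R^2\le\delta^2+(\E R^4)^{1/2}\,\mathbb P(R>\delta)^{1/2}\le(1+4\sqrt2)\,4^{-j},
\]
which proves \eqref{eq:nn}. By Lemma~\ref{lem:segment}(i),
\[
\int\tr W_\rho\le\tr\mathrm{Cov}(\rho)+\frac74\sum_{j\ge1}2^{-3j/2}\le2 .
\]
The last claim follows from $\E R\le\sqrt7\,2^{-j}$ and $\sum_ja_j2^{-j}<\infty$.
\end{proof}

We record two further properties for the existence proof.

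\begin{lemma}\label{lem:stable}
\begin{enumerate}[label=(\roman*)]
\item If $\rho_k\to\rho$ in $L^1_w$, with $\rho_k,\rho\in\PP_4$, then $W_{\rho_k}\to W_\rho$ in $L^1$.
\item For every compact $Q\subset\Omega$ there is $\gamma_Q>0$ such that $\rho\ge c\rs$ implies $W_\rho\succeq c^2\gamma_QI$ on $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:PN},
\[
|P^N_{\rho_k}-P^N_\rho|\le N|\rho_k\otimes\rho_k-\rho\otimes\rho|+N^2\|\rho_k-\rho\|_{L^1}\,\rho\otimes\rho .
\]
So each term of $\Gamma_{\rho_k}$ converges in $L^1(|x-y|^2\dd x\dd y)$. The tails of the series are uniformly small by \eqref{eq:nn}, and (i) follows from Lemma~\ref{lem:segment}(i).

For (ii), let $Q'\subset\Omega$ be a closed $\epsilon$-neighborhood of $Q$. Since $\Gamma_\rho\ge c^2\rs\otimes\rs$, on $Q$ we have $W_\rho\succeq\frac12c^2(\min_{Q'}\rs)^2\int_{|z|<\epsilon}z\otimes z\dd z$.
\end{proof}

\section{Functional Inequality: Superlinear Dual Gradient Dominance}\label{sec:ineq}
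We first show that all densities satisfy the same Poincar\'e and Nash inequalities.

\begin{theorem}\label{thm:nash}
Let $\rho\in\PP_4$ and $h\in W^{1,1}_\loc(\Omega)\cap L^2(\rho)$. Then
\begin{equation}\label{eq:P}
\Var_\rho(h)\le\DD_\rho(h).
\end{equation}
Moreover, let $G=\int h^2\rho$, and let $F>0$ satisfy $\int|h|\rho\le F$. If $G\ge(7/4)^nF^2$, then
\begin{equation}\label{eq:N}
2\DD_\rho(h)\ge\frac17\,G\Bigl(\frac G{F^2}\Bigr)^{1/n}.
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:P} follows from Lemma~\ref{lem:segment}(ii) and $\Gamma_\rho\ge\rho\otimes\rho$.

For \eqref{eq:N}, we integrate the elementary inequality
\[
h(x)^2\le(h(x)-h(y))^2+2|h(x)||h(y)|
\]
against $P^{N_j}_\rho$. The left-hand side gives $G$, because the first marginal is $\rho$. For the first term on the right we use $a_jP^{N_j}_\rho\le\Gamma_\rho$ and Lemma~\ref{lem:segment}(ii). For the second we use $P_\rho^{N_j}\le N_j\rho\otimes\rho$. This yields
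\begin{equation}\label{eq:superP}
G\le\frac2{a_j}\DD_\rho(h)+2N_jF^2\qquad\text{for all }j\ge1 .
\end{equation}
Since $(4N_1)^{1/n}\le4^{1/18}\sqrt2<7/4$, there is a largest $j\ge1$ with $4N_jF^2\le G$. For this $j$, using $N_{j+1}^{1/n}=\sqrt2N_j^{1/n}$ and $4N_{j+1}F^2>G$,
\[
2\DD_\rho(h)\ge\frac{a_j}2G=\frac{N_{j+1}^{1/n}}{4\sqrt2}\,G\ge\frac{G}{4\sqrt2}\Bigl(\frac G{4F^2}\Bigr)^{1/n}.
\]
It remains to note that $4\sqrt2\cdot4^{1/18}<7$.
\end{proof}

By \eqref{eq:formal}, the next theorem bounds the dissipation of the reverse $\chi^2$ divergence.

\begin{theorem}\label{thm:dual}
Let $\rho\in\PP_4$ be positive, with $u=\rs/\rho\in W^{1,1}_\loc(\Omega)$ and $\chi^2=\chi^2[\rs\Vert\rho]<\infty$. Then
\[
2\DD_\rho(u)\ge\max\Bigl\{2\chi^2,\ \tfrac17(\chi^2)^{1+1/n}\Bigr\}.
\]
\end{theorem}

\begin{proof}
We have $\int u\rho=1$ and $\Var_\rho(u)=\chi^2$, so the first bound is \eqref{eq:P}. If $1+\chi^2\ge(7/4)^n$, the second is implied by \eqref{eq:N} with $h=u$ and $F=1$. Otherwise $(\chi^2)^{1/n}\le7/4$, and the second bound follows from the first.
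\end{proof}

\begin{remark}
The linear bound uses only the term $\rho\otimes\rho$ of $\Gamma_\rho$. On its own it gives an estimate of the type \eqref{eq:FR}, proportional to the initial divergence. The nearest-neighbor terms remove that factor. Heuristically, a starved region of small mass $\mu$ sees no samples in its vicinity until $N$ is about $1/\mu$. Up to that level its segments reach outside, so its conductance is at least of order $\mu^{1-1/n}$. The equation $\dot\mu=\mu^{1-1/n}$ reaches $1$ by time $n$, however small $\mu(0)>0$ is.
\end{remark}

\section{A Universal Mixing Time}\label{sec:mixing}
We call $h$ a \emph{truncation} if $h(u)=(u-\lambda)_+$ or $h(u)=(\lambda-u)_+$ for some $\lambda\in\R$.

\begin{definition}\label{def:sol}
A \emph{solution} of \eqref{eq:flow} is a curve $(\rho_t)_{t\ge0}$ in $\PP_4$, weakly continuous in $L^1_w$, with the following properties.
\begin{enumerate}[label=(S\arabic*)]
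\item For each $t_0>0$ there is $c>0$ such that $\rho_t\ge c\rs$ for all $t\ge t_0$. Moreover, $\psi\in L^2_\loc((0,\infty);H^1_\loc(\Omega))$ and $\int_0^\infty\DD_{\rho_t}(\psi_t)\dd t<\infty$.
\item For all $\varphi\in C_c^\infty(\R^d)$ and $t\ge0$,
\[
\int\varphi\,(\rho_t-\rho_0)\dd\theta=-\int_0^t\DD_{\rho_r}(\psi_r,\varphi)\dd r .
\]
\item There is a set $\TT\subset(0,\infty)$ of full measure such that, for all $s<t$ in $\TT$ and all truncations $h$,
\[
\int h(u_t)^2\rho_t\dd\theta+2\int_s^t\DD_{\rho_r}(h(u_r))\dd r\le\int h(u_s)^2\rho_s\dd\theta .
\]
\end{enumerate}
\end{definition}

Property (S3) is the inequality form of \eqref{eq:formal} with $g=h^2$. The lower bound in (S1) is purely qualitative, and is not imposed at $t=0$.

\begin{theorem}\label{thm:mixing}
Let $\rs\in\PP_4$ be positive and continuous, and let $n=18d$. Every solution satisfies
\begin{align}
\|\rs/\rho_t-1\|_{L^\infty}&\le\Bigl(\frac{56n}{\min\{t,8n\}}\Bigr)^{n}&&\text{for all }t>0,\label{eq:short}\\
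\|\rs/\rho_t-1\|_{L^\infty}&\le e^{-(t-270d)}&&\text{for all }t\ge270d.\label{eq:long}
\end{align}
\end{theorem}

The proof uses two smoothing lemmas, which hold for any solution. The first passes from $L^1$ to $L^2$, and the second from $L^1$ to $L^\infty$.

\begin{lemma}\label{lem:L2}
Let $h$ be a truncation, $s\ge0$, $F>0$ and $0<\tau\le4n$. If $\int h(u_t)\rho_t\le F$ for almost every $t>s$, then
\[
\int h(u_t)^2\rho_t\le(7n/\tau)^nF^2\qquad\text{for almost every }t>s+\tau .
\]
\end{lemma}

\begin{proof}
Let $G(t)=F^{-2}\int h(u_t)^2\rho_t$. By (S1) and (S3), $G$ is finite and nonincreasing on $\TT$. Suppose that $G(t)>(7n/\tau)^n$ for some $t\in\TT$ with $t>s+\tau$. Then $G\ge(7/4)^n$ on $\TT\cap(s,t)$, so \eqref{eq:N} applies at almost every time in $(s,t)$. By (S3),
\[
y(r):=G(t)+\frac17\int_r^tG^{1+1/n}\le G(r)\qquad\text{for }r\in\TT\cap(s,t).
\]
The function $y$ is locally absolutely continuous on $(s,t]$, and $-y'\ge\frac17y^{1+1/n}$. Hence $(y^{-1/n})'\ge1/(7n)$. Integrating over $(s,t)$ gives $G(t)=y(t)\le(7n/(t-s))^n$, a contradiction.
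\end{proof}

\begin{lemma}\label{lem:Linf}
Let $s\ge0$, $F>0$ and $0<\tau\le8n$. If $\int(u_t-1)_+\rho_t\le F$ for almost every $t>s$, then
\[
\|u_t-1\|_{L^\infty}\le(56n/\tau)^nF\qquad\text{for all }t\ge s+\tau .
\]
\end{lemma}

\begin{proof}
Put $b=2^n$ and $K=(14n/\tau)^n$. For $k\ge0$, define
\[
\tau_k=2^{-k-1}\tau,\qquad F_k=b^{-2k}F,\qquad \eta_k=\tfrac14Kb^{2-k}F,
\]
and let $s_k=s+\sum_{i<k}\tau_i$ and $\ell_k=\sum_{i<k}\eta_i$. We claim that
\[
\int(u_t-1-\ell_k)_+\rho_t\le F_k\qquad\text{for almost every }t>s_k .
\]
For $k=0$ this is the hypothesis. Assume it for $k$. We have $\tau_k\le4n$ and $(7n/\tau_k)^n=Kb^k$. By the inequality $(z-\eta)_+\le z_+^2/(4\eta)$ and Lemma~\ref{lem:L2}, for almost every $t>s_{k+1}$,
\[
\int(u_t-1-\ell_{k+1})_+\rho_t\le\frac1{4\eta_k}\int(u_t-1-\ell_k)_+^2\rho_t\le\frac{Kb^kF_k^2}{4\eta_k}=F_{k+1}.
\]
This proves the claim.

Now $s_k<s+\tau$, $F_k\to0$, and $\ell_k\le\ell:=Kb^2F=(56n/\tau)^nF$. Hence $u_t\le1+\ell$ for almost every $t>s+\tau$. Since $\int(1-u_t)_+\rho_t=\int(u_t-1)_+\rho_t$, the same argument with the truncations $(1-\ell_k-u)_+$ gives $u_t\ge1-\ell$.

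Finally, the set $\{\rho:|\rs-\rho|\le\ell\rho\}$ is convex and closed, hence weakly closed. By weak continuity, the bound extends to every $t\ge s+\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
At all positive times, $\int(u_t-1)_+\rho_t=\int(1-u_t)_+\rho_t\le1$. Lemma~\ref{lem:Linf} with $s=0$, $F=1$ and $\tau=\min\{t,8n\}$ gives \eqref{eq:short}.

Let $S(t)=\chi^2[\rs\Vert\rho_t]$. Applying Lemma~\ref{lem:L2} with $\tau=4n$ to the two truncations at $\lambda=1$ gives $S(t)\le2(7/4)^n$ for almost every $t>4n$. Adding (S3) for these two truncations and using \eqref{eq:P}, we get
\[
y(r):=S(t)+2\int_r^tS\le S(r)\qquad\text{for }r<t\text{ in }\TT .
\]
Thus $y'\le-2y$, and $S(t)\le e^{-2(t-r)}S(r)$. Letting $r\downarrow4n$ shows that, for almost every $t>4n$,
\[
\int(u_t-1)_+\rho_t\le\tfrac12S(t)^{1/2}\le(7/4)^{n/2}e^{-(t-4n)} .
\]
For $t\ge12n$ we apply Lemma~\ref{lem:Linf} with $s=t-8n$ and $\tau=8n$, and obtain
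\[
\|u_t-1\|_{L^\infty}\le7^n(7/4)^{n/2}e^{-(t-12n)}\le e^{-(t-15n)} .
\]
Since $15n=270d$, this proves \eqref{eq:long}.
\end{proof}

\begin{remark}
A bound $\|u-1\|_{L^\infty}\le\epsilon<1$ controls the usual divergences in both directions. For instance, $\KL[\rs\Vert\rho]\le\epsilon^2$ and $\KL[\rho\Vert\rs]\le\epsilon^2/(1-\epsilon)$. On the unit ball, the mobility $\frac d8W_\rho$ has mean diffusivity at most $d$, the value for the standard Langevin dynamics. Its flow reaches accuracy $\epsilon$ by time $2160+\frac8d\log\frac1\epsilon$, in every dimension. We have not optimized the numerical constants.
\end{remark}

\section{Global Solutions and the Underlying Diffusion}\label{sec:existence}
\begin{condition}\label{cond:data}
The probability density $\rho_0$ on $\Omega$ satisfies one of the following.
\begin{enumerate}[label=(\roman*)]
\item $\Omega$ is bounded and $\KL[\rho_0\Vert\rs]<\infty$.
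\item For some $p\in(1,\infty]$ with conjugate exponent $p'$, we have $\rho_0/\rs\in L^p(\rs)$ and $\int|\theta|^{4p'}\rs<\infty$.
\end{enumerate}
\end{condition}

No lower bound on $\rho_0$ is required. A bounded density with compact support in $\Omega$ satisfies (ii) with $p=\infty$.

\begin{theorem}\label{thm:existence}
Let $\rs\in\PP_4$ be positive and continuous.
\begin{enumerate}[label=(\roman*)]
\item If $\rho_0$ satisfies Condition~\ref{cond:data}, there is a solution with initial density $\rho_0$.
\item For every solution and every $T>0$, the equation
\begin{equation}\label{eq:sde2}
\mathrm dX_t=b_t(X_t)\dd t+\sqrt{2A_{\rho_t}(X_t)}\dd B_t,\qquad b_t=\frac{\nabla\cdot W_{\rho_t}}{\rho_t}-A_{\rho_t}\nabla\psi_t,
\end{equation}
has a weak solution on $[0,T]$ with continuous paths and $\mathrm{Law}(X_t)=\rho_t$. Its expected quadratic variation is at most $4\int_0^T\sigma(\rho_t)^2\dd t$.
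\end{enumerate}
\end{theorem}

Wherever the coefficients are smooth, $b_t=\nabla\cdot A_{\rho_t}-A_{\rho_t}\nabla V$, so \eqref{eq:sde2} is \eqref{eq:sde}.

Fix $\rho_0$ satisfying Condition~\ref{cond:data}, and put $H_0=\KL[\rho_0\Vert\rs]<\infty$. Let $\KK$ be the set of probability densities $\rho$ such that
\[
\int\Phi(\rho/\rs)\rs\le\int\Phi(\rho_0/\rs)\rs\qquad\text{for all continuous convex }\Phi:[0,\infty)\to\R .
\]
This set is convex, and closed in $L^1$ by Fatou's lemma. On $\KK$ we have $\KL[\rho\Vert\rs]\le H_0$ and, in case (ii), $\|\rho/\rs\|_{L^p(\rs)}\le\|\rho_0/\rs\|_{L^p(\rs)}$. The family $\{w\rho/\rs:\rho\in\KK\}$ is therefore uniformly integrable with respect to $\rs$. In case (i) this is the de la Vall\'ee Poussin criterion, and in case (ii) it is H\"older's inequality.

It follows that $\KK$ is weakly compact in $L^1_w$, and that almost everywhere or $L^1$ convergence within $\KK$ implies convergence in $L^1_w$. By Proposition~\ref{prop:cost},
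\[
B:=\sup_{\rho\in\KK}\int\tr W_\rho<\infty .
\]

We need a time step and a compactness statement. Both are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:step}
Let $\tau>0$, and let $\rho\in\KK$ satisfy $c_1\le\rho/\rs\le c_2$ with $0<c_1\le c_2<\infty$. There is $\rho^+\in\KK$, satisfying the same bounds, such that $\psi^+=\log(\rho^+/\rs)\in H^1_\loc(\Omega)$ and
\begin{equation}\label{eq:step}
\int(\rho^+-\rho)\varphi=-\tau\DD_\rho(\psi^+,\varphi)
\end{equation}
for all bounded $\varphi\in H^1_\loc(\Omega)$ with $\DD_\rho(\varphi)<\infty$. Moreover, for every truncation $h$, with $u^+=\rs/\rho^+$,
\begin{align}
\KL[\rho^+\Vert\rs]+\tau\DD_\rho(\psi^+)&\le\KL[\rho\Vert\rs],\label{eq:stepKL}\\
\int h(u^+)^2\rho^++2\tau\DD_\rho(h(u^+))&\le\int h(u)^2\rho .\label{eq:steph}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:compact}
Let $\tau_k\ge0$ with $\tau_k\to0$. Write $[t]_k=\tau_k\lceil t/\tau_k\rceil$, or $[t]_k=t$ if $\tau_k=0$. Let $(\rho^k_t)_{t\ge0}$ be measurable curves in $\KK$ such that $\rho_0^k$ converges in $L^1$. Put $\tilde\rho^k_t=\rho^k_{(t-\tau_k)_+}$, and assume the following.
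\begin{enumerate}[label=(\alph*)]
\item For each $t_0>0$ there is $c>0$ such that $\rho^k_t\ge c\rs$ for all $t\ge t_0$ and all $k$.
\item $\psi^k_t\in H^1_\loc(\Omega)$ for almost every $t$, and $\int_0^\infty\DD_{\tilde\rho^k_t}(\psi^k_t)\dd t\le H_0$.
\item The curve $\rho^k$ satisfies (S2) and (S3), with $\DD_{\rho_r}$ replaced by $\DD_{\tilde\rho^k_r}$, and with the limits $s,t$ of the time integrals replaced by $[s]_k,[t]_k$.
\end{enumerate}
Then a subsequence converges weakly, at every time, to a solution with values in $\KK$ and with $\int_0^\infty\DD_{\rho_t}(\psi_t)\dd t\le H_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
The proof has three steps.

\paragraph{Step 1: Initial densities comparable to the target.}
Let $\hat\rho_0\in\KK$ satisfy $c_1\le\hat\rho_0/\rs\le c_2$ with $0<c_1\le c_2<\infty$. Iterating Lemma~\ref{lem:step} with $\tau_k=1/k$ gives densities $\hat\rho_1,\hat\rho_2,\dots$ Set $\rho^k_0=\hat\rho_0$, and $\rho^k_t=\hat\rho_i$ for $(i-1)\tau_k<t\le i\tau_k$.

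Assumption (a) of Lemma~\ref{lem:compact} holds with $c=c_1$. Summing \eqref{eq:stepKL} gives (b), and summing \eqref{eq:step} and \eqref{eq:steph} gives (c). We obtain a solution in $\KK$ that starts from $\hat\rho_0$ and has total dissipation at most $H_0$.

\paragraph{Step 2: General initial densities.}
Let $r=\rho_0/\rs$. Define $r_k$ by replacing $r$, on the set $\{r>k\}$, by its $\rs$-average over that set. Put
\[
\rho^k_0=\bigl((1-1/k)r_k+1/k\bigr)\rs .
\]
By Jensen's inequality, $\rho_0^k\in\KK$. The ratio $\rho_0^k/\rs$ is bounded above and away from zero, and $\rho_0^k\to\rho_0$ in $L^1$.

Let $\rho^k$ be the solutions from Step 1. Estimate \eqref{eq:short} bounds $\rs/\rho^k_t$ independently of $k$, which is assumption (a). Lemma~\ref{lem:compact} with $\tau_k=0$ now proves (i).

\paragraph{Step 3: The diffusion process.}
We use the superposition principle \cite[Theorem 2.5]{Trevisan}. It states that if a narrowly continuous curve of probability measures on $\R^d$ solves the Fokker--Planck equation of $A_t:\nabla^2+b_t\cdot\nabla$, and $\int_0^T\!\int(|A_t|+|b_t|)\dd\rho_t\dd t<\infty$, then the curve consists of the marginals of a solution of the corresponding martingale problem on $C([0,T];\R^d)$.

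For any solution, $\sigma(\rho_t)$ is bounded on $[0,T]$ by weak continuity in $L^1_w$. By Lemma~\ref{lem:segment}(iii) and Proposition~\ref{prop:cost}, the distribution $\nabla\cdot W_{\rho_t}$ on $\R^d$ is a function, with $L^1$ norm at most $C\sigma(\rho_t)$. Also
\[
\|W_\rho\nabla\psi\|_{L^1}^2\le2\sigma(\rho)^2\DD_\rho(\psi).
\]
So the integrability condition holds, with the coefficients set to zero outside $\Omega$. For $\varphi\in C_c^\infty(\R^d)$,
\[
\int\bigl(A_{\rho_t}:\nabla^2\varphi+b_t\cdot\nabla\varphi\bigr)\rho_t=-\DD_{\rho_t}(\psi_t,\varphi),
\]
so (S2) is the required Fokker--Planck equation. A solution of the martingale problem yields a weak solution of \eqref{eq:sde2}. Its expected quadratic variation is $2\int_0^T\!\int\tr W_{\rho_t}$, and Proposition~\ref{prop:cost} gives the stated bound.
\end{proof}

\begin{remark}
If $\rho_0$ vanishes on an open set, the solution is obtained as a limit of solutions with positive initial data, and it becomes positive immediately. We make no claim about other notions of solution, in which the support might spread at finite speed. Atomic initial measures are not covered.
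\end{remark}

\section{Limits of Dual Gradient Dominance}\label{sec:limits}
In this section $\Omega$ is the unit ball and $W$ is an arbitrary mobility. A function $\Lambda:(0,\infty)\to(0,\infty)$ is called a \emph{dual profile} for $W$ if
\[
2\DD_\rho(u)\ge\Lambda(\chi^2)\,\chi^2,\qquad\chi^2=\chi^2[\rs\Vert\rho],
\]
for all distinct positive densities $\rho,\rs$ that are smooth on $\overline\Omega$. For measurable $\Lambda$, the time after which this inequality and \eqref{eq:formal} guarantee $\chi^2\le1$, from any initial value, is
\[
T_\Lambda=\int_1^\infty\frac{\mathrm dS}{S\Lambda(S)} .
\]
The nearest-neighbor mobility has mean diffusivity at most $8$ on the unit ball. By Theorem~\ref{thm:dual}, it has a dual profile with $T_\Lambda\le7n=126d$.

\begin{theorem}\label{thm:limits}
\begin{enumerate}[label=(\roman*)]
\item If $\int\tr W_\rho\le B$ for all $\rho$, then every measurable dual profile satisfies $T_\Lambda\ge(d\log2-1)/(720B)$.
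\item Let $d\ge2$, and suppose that
\[
W_\rho(\theta)=\Psi\Bigl(\theta,\rho(\theta),\nabla\rho(\theta),\dots,\nabla^k\rho(\theta),\int q(\theta,y)\rho(y)\dd y\Bigr).
\]
Here $\Psi$ is continuous where $\rho(\theta)>0$, and $q$ is a bounded measurable kernel with values in some $\R^l$. Then $W$ has no dual profile. In particular, it has no constant one.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts use the same targets. Given $\rho$ and a smooth nonconstant $h$ with $0\le h\le1$, let $\mu=\E_\rho[h]$. For $0<t<1/\mu$, the function $\rs=(1+t(h-\mu))\rho$ is a smooth positive density. It satisfies $\chi^2=t^2\Var_\rho(h)$ and $\DD_\rho(u)=t^2\DD_\rho(h)$. Hence every dual profile obeys
\begin{equation}\label{eq:obstruction}
\Lambda(S)\le\frac{2\DD_\rho(h)}{\Var_\rho(h)}\qquad\text{for }0<S<\frac{\Var_\rho(h)}{\mu^2}.
\end{equation}

(i) By a volume comparison, the ball of radius $1/2$ contains $N=2^d$ points $z_i$ at mutual distance at least $1/4$. Choose $h_i\in C_c^\infty(B_{1/8}(z_i))$ with $0\le h_i\le1$, with $h_i=1$ on $B_{1/32}(z_i)$, and with $|\nabla h_i|\le12$. Let $\eta_i$ be smooth probability densities supported in $B_{1/32}(z_i)$, and set
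\[
\rho=\frac{0.9}N\sum_i\eta_i+\frac{0.1}{|\Omega|}.
\]
Then $\E_\rho[h_i]\le1/N$ and $\Var_\rho(h_i)\ge0.9/N-1/N^2\ge0.4/N$. The $h_i$ have disjoint supports, so $\sum_i\DD_\rho(h_i)\le144B$. Thus some $i$ has $\DD_\rho(h_i)\le144B/N$. By \eqref{eq:obstruction}, $\Lambda\le720B$ on $(0,0.4N)$. Since $\log0.4>-1$, the claim follows.

(ii) Let $\rho_\epsilon=\frac12\eta_\epsilon+\frac1{2|\Omega|}$, where $\eta_\epsilon$ is a smooth probability density supported in $B_\epsilon(0)$. On the annulus $\epsilon<|\theta|<1/2$, the arguments of $\Psi$ stay in a fixed compact set. So $W_{\rho_\epsilon}$ is bounded there, uniformly in $\epsilon$.

Points have zero capacity for $d\ge2$. Hence there are $h_\epsilon\in C_c^\infty(B_{\sqrt\epsilon}(0))$ with $0\le h_\epsilon\le1$, equal to $1$ on $B_{2\epsilon}(0)$, and with $\int|\nabla h_\epsilon|^2\to0$ as $\epsilon\to0$. Then $\DD_{\rho_\epsilon}(h_\epsilon)\to0$, while $\E_{\rho_\epsilon}[h_\epsilon]\to1/2$ and $\Var_{\rho_\epsilon}(h_\epsilon)\to1/4$. By \eqref{eq:obstruction}, $\Lambda$ would have to vanish on $(0,1)$.
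\end{proof}

Part (ii) covers the Wasserstein metric, local nonlinear mobilities and covariance preconditioning.

\section{Conclusion}\label{sec:conclusion}
Dual gradient dominance reduces the convergence of a KL gradient flow to a functional inequality for the current density, and a suitable transport metric gives all densities the same Nash inequality. For positive continuous targets with a finite fourth moment, the solutions of Definition~\ref{def:sol} mix in the supremum norm by time $270d+\log(1/\epsilon)$, whatever the initial density. The Fisher-Rao flow of the KL divergence admits no bound of this kind.

These are statements about the mean-field equation. The diffusivity is bounded only on average, and the mobility responds to regions of exponentially small mass, so the results do not give an efficient particle algorithm. It would be useful to know which part of the bound survives when the series defining $\Gamma_\rho$ is truncated and estimated from samples. Uniqueness of solutions is open. It is also open whether some transport geometry of comparable mean diffusivity mixes in time $o(d)$, for a reason that no dual profile can detect.

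\appendix
\section{Lemmas for Proof of Theorem~\ref{thm:existence}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\mathcal V$ be the space of bounded $\varphi\in H^1_\loc(\Omega)$ with $\DD_\rho(\varphi)<\infty$. We minimize
\[
J(\varphi)=\frac\tau2\DD_\rho(\varphi)+\int(e^\varphi\rs-\varphi\rho)\dd\theta
\]
over $\mathcal V$. At each point, $z\mapsto e^z\rs-z\rho$ is convex, with its minimum in $[\log c_1,\log c_2]$. Truncating $\varphi$ to this interval therefore increases neither term.

By Lemma~\ref{lem:stable}(ii), a truncated minimizing sequence is bounded in $H^1_\loc$. A subsequence converges weakly in $H^1_\loc$ and almost everywhere to some $\psi^+$. The form $\DD_\rho$ is weakly lower semicontinuous, being the supremum of its restrictions to the sets $Q\cap\{|W_\rho|\le R\}$ with $Q$ compact. So $\psi^+$ is a minimizer.

With $\rho^+=e^{\psi^+}\rs$, the Euler--Lagrange equation is \eqref{eq:step}. The choice $\varphi=1$ gives $\int\rho^+=1$. Since $\psi^+$ is bounded, every locally Lipschitz function of $\psi^+$ belongs to $\mathcal V$.

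For smooth convex $\Phi$ and $r^+=e^{\psi^+}$, convexity and \eqref{eq:step} give
\[
\int\bigl(\Phi(\rho/\rs)-\Phi(r^+)\bigr)\rs\ge\int\Phi'(r^+)(\rho-\rho^+)=\tau\int\Phi''(r^+)\,r^+\,\nabla\psi^+\cdot W_\rho\nabla\psi^+\ge0 .
\]
Uniform approximation of convex functions on $[c_1,c_2]$ shows that $\rho^+\in\KK$. The choice $\Phi(x)=x\log x$ gives \eqref{eq:stepKL}.

Finally, let $g=h^2$ and $q(u)=ug'(u)-g(u)$. Then $q$ is locally Lipschitz, with $q'(u)=2u\,h'(u)^2$. The map $\rho\mapsto\rho\,g(\rs/\rho)$ is convex, with derivative $-q(u)$. Since $\nabla\psi^+=-\nabla u^+/u^+$, we obtain
\[
\int g(u)\rho-\int g(u^+)\rho^+\ge\int q(u^+)(\rho^+-\rho)=-\tau\DD_\rho(\psi^+,q(u^+))=2\tau\DD_\rho(h(u^+)).
\]
This is \eqref{eq:steph}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
We pass to subsequences without relabeling. Write $W^k_t=W_{\tilde\rho^k_t}$ and $e_k(t)=\DD_{\tilde\rho_t^k}(\psi^k_t)$.

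\paragraph{Step 1: Weak convergence.}
By (b), (c) and the Cauchy--Schwarz inequality, for $\varphi\in C_c^\infty(\R^d)$,
\[
\Bigl|\int\varphi\,(\rho^k_t-\rho^k_s)\Bigr|\le\|\nabla\varphi\|_{L^\infty}\bigl(BH_0(|t-s|+\tau_k)\bigr)^{1/2}.
\]
The set $\KK$ is weakly compact, and its weak topology is determined by countably many such $\varphi$. A diagonal Arzel\`a--Ascoli argument gives a weakly continuous curve $\rho_t$ in $\KK$ with $\rho^k_t\rightharpoonup\rho_t$ for every $t\ge0$. The lower bounds in (a) pass to the limit.

\paragraph{Step 2: Strong convergence.}
We argue as in \cite{RS}. Fix $t>0$, and consider a subsequence along which $e_k(t)$ is bounded. By (a) and Lemma~\ref{lem:stable}(ii), $\nabla\psi^k_t$ is bounded in $L^2_\loc$ for large $k$. So is $\psi_t^k$, because it is bounded below and $\int e^{\psi^k_t}\rs=1$. By Rellich's theorem, a further subsequence converges almost everywhere. Along it, $\rho^k_t\to\rho_t$ in $L^1$.

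Consequently, for every $R$ and every $t>0$,
\[
\|\rho^k_t-\rho_t\|_{L^1}\,\mathbf 1_{\{e_k(t)\le R\}}\to0 .
\]
The set $\{e_k>R\}$ has measure at most $H_0/R$. Dominated convergence, followed by $R\to\infty$, gives $\rho^k\to\rho$ in $L^1((0,T)\times\Omega)$ for all $T$. By continuity of translations in time, the same holds for $\tilde\rho^k$.

We may therefore assume that $\rho^k\to\rho$ almost everywhere, and that $\rho^k_t$ and $\tilde\rho^k_t$ converge to $\rho_t$ in $L^1_w$ for $t$ in a set $\TT$ of full measure. We shrink $\TT$ so that the inequalities in (c) hold on it for every $k$.

By Lemma~\ref{lem:stable}(i) and the bound $B$, we have $W^k\to W:=W_\rho$ in $L^1((0,T)\times\Omega)$. Positive semidefinite matrices satisfy $|M_1^{1/2}-M_2^{1/2}|^2\le|M_1-M_2|$ in the operator norm. Hence $(W^k)^{1/2}\to W^{1/2}$ in $L^2((0,T)\times\Omega)$.

\paragraph{Step 3: The equation.}
By (a), (b) and Lemma~\ref{lem:stable}(ii), $\psi^k$ is bounded in $L^2_\loc((0,\infty);H^1_\loc)$. It converges almost everywhere to $\psi$, hence weakly in that space.

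The fields $(W^k)^{1/2}\nabla\psi^k$ are bounded in $L^2((0,\infty)\times\Omega)$. On compact sets they are products of a strongly and a weakly convergent sequence in $L^2$, so their weak limit is $W^{1/2}\nabla\psi$. This gives the dissipation bound, and hence (S1). Pairing these fields with $(W^k)^{1/2}\nabla\varphi$, which converges strongly, gives (S2).

\paragraph{Step 4: The entropy inequalities.}
Let $s<t$ be in $\TT$, and let $h$ be a truncation. By (a), there is $c>0$ with $u^k\le1/c$ from time $s$ on. On this range, $h(u^k)$ is a Lipschitz function of $\psi^k$. The argument of Step 3 gives
\[
(W^k)^{1/2}\nabla h(u^k)\rightharpoonup W^{1/2}\nabla h(u)\qquad\text{in }L^2((s,t)\times\Omega).
\]
Since $[s]_k\to s$ and $[t]_k\ge t$, the dissipation term in (S3) is lower semicontinuous along the sequence.

On $\{\rho\ge c\rs\}$, the map $\rho\mapsto\rho\,h(\rs/\rho)^2$ is Lipschitz, uniformly in $\theta$. The two remaining terms in (S3) therefore converge, because $\rho_s^k$ and $\rho^k_t$ converge in $L^1$. This proves (S3).
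\end{proof}

\end{document}
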